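# A short proof for the mirror triangle method with noisy directional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin proved that the mirror triangle method keeps its accelerated rate when each gradient is replaced by one random directional derivative with bounded, possibly adversarial, noise. We derive this theorem from a single one-step inequality and a one-line induction. The proof needs no bound on the gradients along the trajectory and no representation of the iterates as convex combinations. For the same algorithm and number of steps, it raises the admissible noise from order $\epsilon^{3/2}/\sqrt n$ to order $\epsilon/\sqrt n$, which is sharp for this algorithm and oracle model.

## 1. Introduction

The thesis [1] studies the mirror triangle method and several of its extensions. Our subject is its Theorem 5, the result that its text calls the main theorem. It concerns random directional descent with noise of size at most $\delta$. In the notation of Section 3, it states that $\mathbb Ef(x_N)-f_*\le3\epsilon$ whenever

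$$
N=\Big\lceil \frac{\sqrt2\,nP_0}{\sqrt\epsilon}+1-2n\Big\rceil,\qquad
\delta\le\min\Big\{\frac{\epsilon^{3/4}\sqrt L}{4\sqrt[4]2\sqrt{nP_0}},\ \frac{\epsilon^{3/2}\sqrt L}{96\sqrt n\,P_0^2}\Big\}. \tag{1}
$$

The obstacle is an error term proportional to $\delta\|\nabla f(y_{k+1})\|$, where $y_{k+1}$ is the query point and the domain is unbounded. The proof in [1] takes five lemmas and a corollary. Following Fercoq and Richtárik [4], it writes each query point as a convex combination of all earlier auxiliary points. It then bounds the auxiliary points and the gradients by a joint induction, and finally repeats the summation to bound the objective. We instead cancel the gradient term within the step where it arises, by applying convexity at $x_*+\nabla f(y_{k+1})/L$ in place of the minimizer $x_*$.

Two later papers are closest to this one. Dvurechensky, Gasnikov and Tiurin [2, Theorem 1] analyse nearly the same method in a more general framework. Their estimate tolerates noise of order $\epsilon\sqrt L/(nP_0)$, so it does not cover (1) when $n\gg P_0^2/\epsilon$. Dvurechensky, Gorbunov and Gasnikov [3] reach the order $\epsilon/\sqrt n$, but for a different algorithm with directions uniform on the sphere. We know of no earlier proof of the full statement (1) other than the original one.

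The individual tools below are known. The potential function is the usual one [1, 4, 5]. The shifted comparison point gives a standard strengthening of convexity [6, Theorem 2.1.5], which also underlies the optimized gradient method [7]. Liu and Davanloo Tajbakhsh [8] use the resulting negative squared gradients to absorb errors in deterministic full-gradient methods. Bounds of the form (initial distance + accumulated error)² appear in Schmidt, Le Roux and Bach [9]. Our contribution is the short argument that these tools give for the randomized method.

Section 2 recalls the basic method. Section 3 contains the whole proof of the main theorem and uses no result from the cited papers. Appendix A proves the rate of the basic method, which is Theorem 1 of [1]. Short proofs of that rate are already known [5], and we claim no essential gain there. The adaptive variants in Theorems 2–4 of [1] are not treated.

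## 2. The basic mirror triangle method

Fix a norm on $\mathbb R^n$ and consider minimizing $f$ over $Q$ under the following assumptions.

1. The set $Q\subseteq\mathbb R^n$ is closed and convex.
2. The function $f$ is convex and has a minimizer $x_*\in Q$, with value $f_*$.
3. For all $x,y\in Q$ we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.

Convexity and integration along a segment give the familiar inequalities

$$
0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{2}
$$

**Definition 1.** For a continuously differentiable, 1-strongly convex function $d$ on $Q$, put $V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$. Thus $V(x,y)\ge\frac12\|x-y\|^2$.

> **Step 0.** Take $u_0=x_0\in Q$ and $A_0=\alpha_0=0$.
>
> **Step $k+1$.**
> $$\alpha_{k+1}=\frac1{2L}+\sqrt{\frac1{4L^2}+\alpha_k^2},\qquad A_{k+1}=A_k+\alpha_{k+1},\qquad y_{k+1}=\frac{\alpha_{k+1}u_k+A_kx_k}{A_{k+1}},$$
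> $$u_{k+1}=\operatorname*{argmin}_{x\in Q}\{V(x,u_k)+\alpha_{k+1}\langle\nabla f(y_{k+1}),x\rangle\},\qquad x_{k+1}=\frac{\alpha_{k+1}u_{k+1}+A_kx_k}{A_{k+1}}.$$

**Theorem 1.** If $V(x_*,x_0)\le R^2$, then $f(x_N)-f_*\le 4LR^2/(N+1)^2$ for all $N\ge1$.

The proof is in Appendix A. The next section does not depend on it.

## 3. Directional descent with a noisy oracle

In this section $Q=\mathbb R^n$, the norm is Euclidean, and $V(x,y)=\frac L2\|x-y\|^2$. We write $\mathbb E_{k+1}$ for expectation conditional on the first $k$ steps.

**Definition 2.** At step $k+1$ the oracle returns

$$
\widetilde\nabla f(y_{k+1})=n\big(\langle\nabla f(y_{k+1}),e_{k+1}\rangle+\eta_{k+1}\big)e_{k+1},
$$

where

1. the random direction satisfies $\|e_{k+1}\|=1$ and $\mathbb E_{k+1}[e_{k+1}e_{k+1}^{\mathsf T}]=I/n$;
2. the noise satisfies $|\eta_{k+1}|\le\delta$ and may depend on $e_{k+1}$ and on the past.

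Here is the algorithm of [1, Section 6], with its quadratic subproblem solved explicitly.

> **Step 0.** Take $u_0=x_0$ and $A_0=1-\frac1n$.
>
> **Step $k+1$.**
> $$\alpha_{k+1}=\frac{k+2n}{2n^2},\qquad A_{k+1}=A_k+\alpha_{k+1},\qquad y_{k+1}=\frac{\alpha_{k+1}u_k+A_kx_k}{A_{k+1}},$$
> $$u_{k+1}=u_k-\frac{\alpha_{k+1}}L\widetilde\nabla f(y_{k+1}),\qquad x_{k+1}=y_{k+1}+\frac{n\alpha_{k+1}}{A_{k+1}}(u_{k+1}-u_k).$$

Each iterate is a bounded random vector, so all expectations below are finite. For $k\ge1$ put $m=k-1+2n$. Then $n\alpha_k=m/(2n)\ge1$, and summing the step sizes gives

$$
4n^2A_k=m^2+m-2n,\qquad\text{hence}\qquad 1\le n\alpha_k\le(n\alpha_k)^2\le A_k. \tag{3}
$$

**Definition 3.** Put

$$
\Psi_k=2A_k\big(f(x_k)-f_*\big)+L\|u_k-x_*\|^2,\qquad P_0=\sqrt{\Psi_0},\qquad \sigma=\delta\sqrt{n/L}.
$$

This $P_0$ is the same constant as in [1].

**Lemma 1.** For every $k\ge0$,

$$
\mathbb E_{k+1}\Psi_{k+1}\le\Psi_k+\sigma\alpha_{k+1}\big(2\sqrt{\Psi_k}+3\sigma A_{k+1}\big).
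$$

*Proof.* Pass to the variable $\sqrt L(x-x_*)$ and subtract $f_*$ from $f$. This divides the noise by $\sqrt L$ and preserves the algorithm, $\Psi_k$ and $\sigma$. We may therefore assume $L=1$, $x_*=0$ and $f_*=0$.

Drop the index $k+1$ from $\alpha,y,e,\eta$, and put $a=n\alpha$, $g=\nabla f(y)$ and $t=\langle g,e\rangle+\eta$. The step becomes

$$
u_{k+1}=u_k-ate,\qquad x_{k+1}=y-\frac{a^2}{A_{k+1}}\,te.
$$

We have

$$
\begin{aligned}
\Psi_{k+1}&\overset{①}{\le}2A_{k+1}f(y)-2a^2t\langle g,e\rangle+a^2t^2+\|u_k-ate\|^2\\
&=2A_{k+1}f(y)+\|u_k\|^2-2at\langle e,u_k\rangle+2a^2t\eta
\end{aligned} \tag{4}
$$

and

$$
\begin{aligned}
2A_{k+1}f(y)&\overset{②}{\le}2A_kf(x_k)+2\alpha f(g)+2\langle g,\,A_{k+1}y-A_kx_k-\alpha g\rangle\\
&\overset{③}{\le}2A_kf(x_k)+2\alpha\langle g,u_k\rangle-\alpha\|g\|^2.
\end{aligned} \tag{5}
$$

① is the upper bound in (2), together with $a^2\le A_{k+1}$.

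② is the lower bound in (2) at $x=x_k$ and at $x=g$, with weights $2A_k$ and $2\alpha$.

③ uses $A_{k+1}y-A_kx_k=\alpha u_k$ and $2f(g)\le\|g\|^2$. The latter follows from (2), since $f(0)=0$ and $\nabla f(0)=0$.

For any vector $v$ determined by the first $k$ steps, Definition 2 and the Cauchy–Schwarz inequality give

$$
n\,\mathbb E_{k+1}[\langle g,e\rangle\langle e,v\rangle]=\langle g,v\rangle,\qquad n\,\mathbb E_{k+1}|\eta\langle e,v\rangle|\le\sigma\|v\|,\qquad n\eta^2\le\sigma^2.
$$

Taking $v=u_k$ and $v=g$, we obtain

$$
\mathbb E_{k+1}[at\langle e,u_k\rangle]\ge\alpha\langle g,u_k\rangle-\alpha\sigma\|u_k\|,\qquad
\mathbb E_{k+1}[a^2t\eta]\le\alpha a(\sigma\|g\|+\sigma^2).
$$

Insert (5) into (4) and take the conditional expectation. The terms $\langle g,u_k\rangle$ cancel, leaving

$$
\mathbb E_{k+1}\Psi_{k+1}\le\Psi_k+2\alpha\sigma\|u_k\|+\alpha\big(2a\sigma\|g\|-\|g\|^2+2a\sigma^2\big).
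$$

Since $2a\sigma\|g\|-\|g\|^2\le a^2\sigma^2$, the last bracket is at most $(a^2+2a)\sigma^2\le3A_{k+1}\sigma^2$ by (3). Finally, $\|u_k\|\le\sqrt{\Psi_k}$. ∎

**Theorem 2 (main theorem).** For all $\delta\ge0$ and $N\ge1$,

$$
\mathbb Ef(x_N)-f_*\le\frac{(P_0+2\sigma A_N)^2}{2A_N}=\frac{P_0^2}{2A_N}+2\sigma P_0+2\sigma^2A_N. \tag{6}
$$

If $\epsilon>0$ and $N\ge1$ is chosen as in (1), then $\mathbb Ef(x_N)-f_*\le3\epsilon$ whenever

$$
\delta\le\frac{\epsilon\sqrt L}{2\sqrt n\,P_0}. \tag{7}
$$

In particular, this holds for every $\delta$ allowed by (1).

*Proof.* Put $b_k=P_0+2\sigma A_k$. We show by induction that $\mathbb E\Psi_k\le b_k^2$, which is clear for $k=0$. If it holds for $k$, then $\mathbb E\sqrt{\Psi_k}\le b_k$ by Jensen's inequality. As $3\sigma A_{k+1}\le2b_{k+1}$ and $b_{k+1}-b_k=2\sigma\alpha_{k+1}$, Lemma 1 gives

$$
\mathbb E\Psi_{k+1}\le b_k^2+2\sigma\alpha_{k+1}(b_k+b_{k+1})=b_{k+1}^2.
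$$

Since $2A_N(f(x_N)-f_*)\le\Psi_N$, this proves (6).

It remains to substitute the parameters. Put $r=\sqrt2\,nP_0/\sqrt\epsilon$, so that $m=N-1+2n=\lceil r\rceil$ and $m\ge2n\ge2$. By (3),

$$
r^2\le4n^2A_N\le(m-1)(m+2)\le4(m-1)^2\le4r^2,
$$

that is, $P_0^2/(2\epsilon)\le A_N\le2P_0^2/\epsilon$. Condition (7) says that $\sigma\le\epsilon/(2P_0)$, so each of the three terms in (6) is at most $\epsilon$.

Lastly, $1\le A_N\le2P_0^2/\epsilon$ gives $\sqrt\epsilon\le\sqrt2P_0$. Hence (1) implies $\sigma\le\epsilon^{3/2}/(96P_0^2)\le\epsilon/(2P_0)$, which is (7). ∎

**Remark 1.** If the formula in (1) gives $N\le0$, no step is needed. In that case $r<2n$, so (2) gives $f(x_0)-f_*\le\frac L2\|x_0-x_*\|^2\le\frac12P_0^2<\epsilon$.

**Remark 2.** Condition (7) is sharp up to an absolute constant. Let the directions be uniform on the coordinate vectors. Let $H$ be the even function with $H(0)=0$ and $H'(s)=\min\{Ls,\delta\}$ for $s\ge0$, and take

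$$
f(x)=\sum_{i=1}^nH(x^{(i)}),\qquad x_0=(\rho,\dots,\rho).
$$

All partial derivatives are at most $\delta$ in absolute value. The oracle may therefore always return zero, and then $x_N=x_0$.

By continuity, $\rho>0$ can be chosen to give any prescribed $P_0\ge\sqrt2\sigma>0$. From $H(\rho)\le L\rho^2/2$ we get $P_0^2\le2Ln\rho^2$. Hence $\rho\ge\delta/L$, so $H(\rho)\ge\delta\rho/2$ and

$$
f(x_N)-f_*\ge\frac{n\delta\rho}2\ge\frac{\sigma P_0}{\sqrt8}.
$$

For $\epsilon\le P_0^2/13$ we may take $\sigma=9\epsilon/P_0$, and the error exceeds $3\epsilon$. Thus the right side of (7) cannot be multiplied by 18.

**Corollary 1.** Suppose that only values of $f$ are available, with error at most $\Delta>0$. Estimate each directional derivative by a forward difference with step $\tau=2\sqrt{\Delta/L}$. With $N\ge1$ as in (1), we have $\mathbb Ef(x_N)-f_*\le3\epsilon$ provided that

$$
\Delta\le\frac{\epsilon^2}{16\,nP_0^2}.
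$$

*Proof.* By (2), the difference quotient has error at most $L\tau/2+2\Delta/\tau=2\sqrt{L\Delta}$. This value of $\delta$ satisfies (7). ∎

The corresponding requirement in [1] is of order $\epsilon^3/(nP_0^4)$.

## 4. Conclusion

The simplification comes from the term $-\alpha\|g\|^2$ in (5), which absorbs the product of the noise and the gradient at each step. As a result, the convex-combination lemma and the joint induction on distances and gradients (Lemmas 12 and 15 of [1]) are no longer needed. What remains is a scalar recursion, valid at every noise level, whose solution contains the original theorem with a weaker condition on the noise.

## Appendix A. Proof for the basic method

Each accelerated step is one ordinary mirror step on the contracted objective of Doikov and Nesterov [10]. Written this way, the argument of Tseng [5] becomes a single chain of inequalities.

*Proof of Theorem 1.* The step-size rule says that $L\alpha_{k+1}^2=L\alpha_k^2+\alpha_{k+1}$, so $A_k=L\alpha_k^2$. Also $\alpha_1=1/L$ and $\alpha_{k+1}\ge\alpha_k+1/(2L)$. Hence $A_N\ge(N+1)^2/(4L)$.

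Fix $k$ and define, for $z\in Q$,

$$
G(z)=A_{k+1}f\Big(\frac{A_kx_k+\alpha_{k+1}z}{A_{k+1}}\Big),\qquad
M(z)=G(u_k)+\langle\nabla G(u_k),z-u_k\rangle+V(z,u_k).
$$

The function $G$ is convex, and its gradient has Lipschitz constant $L\alpha_{k+1}^2/A_{k+1}=1$. Applying (2) to $G$ gives $G\le M\le G+V(\cdot,u_k)$.

Since $\nabla G(u_k)=\alpha_{k+1}\nabla f(y_{k+1})$, the point $u_{k+1}$ minimizes $M$ on $Q$. Since $M-d$ is affine, first-order optimality gives

$$
M(x_*)-M(u_{k+1})-V(x_*,u_{k+1})=\langle\nabla M(u_{k+1}),x_*-u_{k+1}\rangle\ge0.
$$

Using $G(u_{k+1})=A_{k+1}f(x_{k+1})$ in the first step and convexity of $f$ in the last, we obtain

$$
A_{k+1}f(x_{k+1})+V(x_*,u_{k+1})\le M(x_*)\le G(x_*)+V(x_*,u_k)\le A_kf(x_k)+\alpha_{k+1}f_*+V(x_*,u_k).
$$

Thus $A_k(f(x_k)-f_*)+V(x_*,u_k)$ does not increase. It starts at $V(x_*,x_0)\le R^2$, so $f(x_N)-f_*\le R^2/A_N\le4LR^2/(N+1)^2$. ∎
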